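# Preselecting Power Settings for Correlated Bandit Learning: Worst-Case Bounds on the Number of Representatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of small base stations has more joint power settings than a bandit algorithm can handle. One remedy is to keep $N$ representative settings, chosen from the prior before learning starts. We study the cost of this step for a known Gaussian prior and Gaussian noise, measured against the Bayes-optimal policy that may use every setting for $T$ slots. Let $W$ bound the Gaussian width of the prior, and let $d\ge1$ bound its effective dimension at horizon $T$. For $N\ge\max\{T^2,2\}$, we show that some $N$ representatives lose $O(W\sqrt{d/\log N})$ per slot, regardless of the number of settings and the rank of the prior. Over an explicit range of $d$ and $N$, a matching worst-case lower bound holds for every selection rule. For fixed $W$ and noise level, the worst case has a threshold at $\log N\asymp T/\log T$. Well below it the entire benefit of learning can be lost, and well above it the loss vanishes. Farthest-point clustering attains this threshold when the prior variances are at most the noise variance and the prior means differ by at most $W$.

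## I. Introduction

The pilot powers of indoor small base stations (SBSs) decide both how well a building is covered and how much interference escapes from it. Since the radio environment is not known in advance, good powers must be learned during operation. Wang and Shen [1] treat this task as a multi-armed bandit whose reward is a performance indication function (PIF). Building on [2], they describe the similarity between power settings by a correlated Gaussian prior.

With $K$ SBSs and $n$ levels each, there can be $n^K$ arms. Section VI of [1] therefore clusters the arms offline and learns only over $N$ medoids. The simulations there show that the outcome depends on $N$, but the regret analysis does not account for the discarded arms. We ask how far this step can be improved if the medoids are replaced by the best possible $N$ arms, followed by the best possible learning algorithm.

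Several lines of work reduce large arm sets. Random subsampling is effective for independent, identically distributed arms [3]. Discretization is standard in Gaussian process bandits, with a size that is exponential in the dimension [4]. The closest work is that of Zhou, Kozdoba and Mannor [5]. They select representatives from a distribution over bandit instances and compare the best retained arm with the best arm overall. De, Nadimpalli, O'Donnell and Servedio [6] approximate a Gaussian supremum using a dimension-free number of its variables. Their approximation adds deterministic shifts, which cannot be collected by playing an arm. Rate-distortion analyses [7], [8] bound regret through the information needed to identify a nearly optimal arm.

Our benchmark is instead the best *learning policy* for the given horizon, and this changes the problem in two ways. An arm that cannot be discovered within $T$ slots may be discarded, however good it is. An arm that is almost never the best may have to be kept, because it is informative about others. Elementary discretization gives values of $\log N$ that grow with the rank of the prior if one rounds the arms, or at least linearly with $T$ if one rounds every observation.

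In this paper, we prove a rank-free upper bound on the cost of preselection and a matching worst-case lower bound. To our knowledge, these are the first such bounds against the Bayes-optimal policy for arbitrary correlated Gaussian priors. The upper bound comes from a compression theorem. Any policy can be imitated, at a loss of $\varepsilon W$ per slot, by one whose entire arm sequence is described by $O(d/\varepsilon^2)$ bits. The construction uses the Poisson functional representation of Li and El Gamal [9]. It keeps a tracking error exactly Gaussian, an idea used for online vector balancing by Liu, Sah and Sawhney [10] and related to rate-limited control [11]. We also analyze an explicit clustering rule that needs neither a policy nor the horizon as input.

Section II formulates the problem, and Section III describes two selection algorithms. Section IV gives the upper and lower bounds, and Section V concludes. The proofs are in the appendices.

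## II. System Model and Problem Formulation

### A. Network Model

Let $\mathcal A$ be the finite set of admissible joint power settings, called arms. Any constraint between neighboring SBSs is absorbed into $\mathcal A$. The vector of mean PIFs is drawn from a known prior $\mathcal N(\mu^0,\Sigma_0)$. Factoring $\Sigma_0$, we write

$$\mu_i=\mu_i^0+\langle x_i,\theta\rangle,\qquad \theta\sim\mathcal N(0,I).$$

In slot $t$, the controller selects $a(t)$ and observes $r(t)=\mu_{a(t)}+\sigma z_t$. Here $\sigma>0$, and the $z_t$ are independent standard Gaussian variables. Policies may be adaptive and randomized. Expectations include the draw of $\theta$, and logarithms are natural.

Two parameters of the prior enter the bounds. The *width* is $\mathbb E\max_i\langle x_i,\theta\rangle$. For a zero-mean prior, it is the expected PIF of a controller that knows $\mu$. The *effective dimension* is

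$$d_T=\max_{a(1),\dots,a(T)}\operatorname{tr}\big(I-\Lambda_T^{-1}\big),\qquad \Lambda_t=I+\sigma^{-2}\sum_{s\le t}x_{a(s)}x_{a(s)}^\top .$$

It is nondecreasing in $T$. It is at most the rank of $\Sigma_0$ and at most twice the maximum information gain of [4]; see [12] for a study of these quantities. Throughout, $W>0$ denotes an upper bound on the width, and $d\ge1$ an upper bound on $d_T$.

### B. Problem Formulation

For $\mathcal S\subseteq\mathcal A$, let $V_T(\mathcal S)$ be the supremum of $T^{-1}\mathbb E\sum_{t\le T}\mu_{a(t)}$ over policies that play only arms in $\mathcal S$. The *preselection loss* is

$$\Gamma_T(N)=V_T(\mathcal A)-\max_{1\le|\mathcal S|\le N}V_T(\mathcal S).$$

Thus $T\Gamma_T(N)$ is the smallest possible increase in optimal Bayesian cumulative regret caused by keeping $N$ arms. The set $\mathcal S$ may depend on the prior, $\sigma$ and $T$, but not on observations. Randomizing it does not help.

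Let $i_0$ be an arm with the largest prior mean. No policy earns more than $\mu^0_{i_0}+W$ in expectation in any slot. Keeping $i_0$ therefore gives $0\le\Gamma_T(N)\le W$.

## III. Selection of Representative Power Settings

### A. Innovation Form of Bayesian Learning

Let $m_t$ be the posterior mean of $\theta$ after slot $t$. With $x=x_{a(t)}$, define

$$v_t^2=\sigma^2+x^\top\Lambda_{t-1}^{-1}x,\qquad q_t=\frac{\Lambda_{t-1}^{-1}x}{v_t},\qquad \xi_t=\frac{r(t)-\mu^0_{a(t)}-\langle x,m_{t-1}\rangle}{v_t}.$$

The Gaussian updating formulas give

$$m_t=\sum_{s\le t}q_s\xi_s,\qquad \sum_{s\le t}q_sq_s^\top=I-\Lambda_t^{-1}. \tag{1}$$

The vector $q_t$ depends only on $a(1),\dots,a(t)$. By (1), $\|q_t\|\le1$ and $\sum_{t\le T}\|q_t\|^2\le d$.

Under any policy, the *innovations* $\xi_t$ are independent standard Gaussian variables, independent of the policy's random seed. Conversely, we can *simulate* a policy by supplying such variables and solving the last definition for $r(t)$. The simulated history has the same law as a real one.

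### B. Codebook Selection Algorithm

Fix a policy $\pi$ and an accuracy $\varepsilon\in(0,1]$. By fixing a seed that performs at least as well as average, we may take $\pi$ to be deterministic. Put

$$\delta=\varepsilon/2,\qquad J=\lceil4/\delta^2\rceil,\qquad B=\lfloor4d/\delta^2\rfloor+1 .$$

Divide each simulated slot into $J$ steps. Step $j$ receives a standard Gaussian variable $\zeta_j$. The innovation of a slot is the sum of its $\zeta_j$ divided by $\sqrt J$. For a step in slot $t$, put $g_j=q_t/(\delta\sqrt J)$. Then $g_j$ is determined by earlier steps, and

$$\|g_j\|^2\le\tfrac14,\qquad \sum_j\|g_j\|^2\le d/\delta^2,\qquad \sum_jg_j\zeta_j=m_T/\delta .$$

Group consecutive steps into blocks. A block ends when its sum of $\|g_j\|^2$ reaches $1/4$, or when the run ends. There are at most $B$ blocks, and we append empty ones to have exactly $B$.

Given the earlier blocks $h$, let $Q_h$ be the law of the next block $X$, viewed as its list of $\zeta_j$. Define

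$$\Delta=\sum_{j\in X}g_j\zeta_j,\qquad A=\sum_{j\in X}g_jg_j^\top,\qquad \ell(\eta,X)=\frac{\varphi_{I-A}(\eta-\Delta)}{\varphi_I(\eta)}, \tag{2}$$

where $\varphi_M$ is the density of $\mathcal N(0,M)$. This is well defined because $\operatorname{tr}A\le1/2$.

A *codebook* contains the following objects for each $b\le B$, all drawn independently:

- the arrival times $Y_{b,1}<Y_{b,2}<\cdots$ of a unit-rate Poisson process;
- standard Gaussian vectors $Z_{b,1},Z_{b,2},\dots\in\mathbb R^{JT}$.

Continuing the simulation with the entries of $Z_{b,k}$ produces the $k$th candidate $X_{b,k}$ for block $b$. Given the codebook, an index tuple $(k_1,\dots,k_B)$ therefore determines a whole simulated run.

**Algorithm 1: Codebook Selection**

*Offline.* Draw a codebook. Let $\mathcal S$ consist of $i_0$ and all arms in the runs of tuples with $k_1\cdots k_B\le e^{48B}$.

*Online.* Draw $\eta_0\sim\mathcal N(0,I)$. For $b=1,\dots,B$:

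1. Set $k_b=\arg\min_k Y_{b,k}/\ell(\eta_{b-1},X_{b,k})$. Append $X_b=X_{b,k_b}$ to the simulation, and let $\Delta_b,A_b$ be as in (2).
2. If $k_1\cdots k_b>e^{48B}$, play $i_0$ in all remaining slots and stop.
3. Play the simulated arm of each slot that has a step in $X_b$ and has not yet been played.
4. Split each new real innovation $\xi'_t$ into $J$ variables $\zeta'_j=\xi'_t/\sqrt J+\omega_j-\bar\omega$. Here the $\omega_j$ are fresh standard Gaussian variables, and $\bar\omega$ is their average over the slot.
5. Set $\Delta'_b=\sum_{j\in X_b}g_j\zeta'_j$ and $\eta_b=\eta_{b-1}-\Delta_b+\Delta'_b$.

The vector $\delta(\eta_b-\eta_0)$ records the accumulated difference between the real and simulated posterior updates. Line 1 favors candidates that correct this difference.

### C. Distance-Based Selection Algorithm

The second rule uses the distance $\|x_i-x_j\|=\sqrt{\operatorname{Var}(\mu_i-\mu_j)}$ and the farthest-point traversal of [13]. It controls the largest cluster diameter, whereas K-medoids controls an average distance.

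**Algorithm 2: Distance-Based Selection**

1. Starting from any arm, repeatedly add an arm farthest from those already chosen. Stop when there are $N$ centers or no arm remains.
2. Assign every arm to a nearest center.
3. Keep an arm of largest prior mean from each nonempty cluster.

## IV. Performance Analysis

### A. Upper Bound Analysis

We begin with the guarantee that holds for every Gaussian prior. The constants have not been optimized.

**Theorem 1.** *Let the prior have width at most $W$ and effective dimension at most $d$, where $d\ge1$. For every policy $\pi$ and $\varepsilon\in(0,1]$, there is a codebook for which Algorithm 1 has*

$$|\mathcal S|\le T\exp(1650\,d/\varepsilon^2)$$

*and earns an expected average PIF at least that of $\pi$ minus $\varepsilon W$. Consequently, for $N\ge\max\{T^2,2\}$,*

$$\Gamma_T(N)\le58\,W\sqrt{d/\log N}.$$

*Proof.* See Appendix A. ∎

The proof shows more. With a random codebook and without line 2, the arm sequence has *exactly* the same law as under $\pi$. Line 2 adds at most one switch. Hence the first assertion also holds with switching costs in $[0,s_{\max}]$, as in [1], at an additional loss of $s_{\max}/T$ per slot.

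### B. Lower Bound Analysis

The next result shows that no selection rule can improve the order of Theorem 1 in general.

**Theorem 2.** *Let $W\le\sigma$ and $\tau=TW^2/\sigma^2\ge2$. Suppose that $N\ge2$ and*

$$\frac{\tau}{\log N}\le d\le\log N\le10^{-8}\frac{\tau}{\log\tau}.$$

*Then there is a zero-mean prior, with width at most $W$ and effective dimension at most $d$, for which*

$$\Gamma_T(N)\ge10^{-3}\,W\sqrt{d/\log N}.$$

*Proof.* See Appendix B. ∎

In this range, and when $N\ge T^2$, the worst-case loss is therefore $\Theta(W\sqrt{d/\log N})$ with absolute constants.

The example has $K$ two-level SBSs whose contributions to the PIF add. It also has $K$ test settings, each sensitive to one cell. The test settings add little width, but they spread the acquired information over all cells, and a short list of settings cannot use that information. This is a worst-case prior, and we do not derive it from a propagation model.

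Removing the constraint on the effective dimension gives a threshold in terms of the horizon alone.

**Corollary 3.** *Fix $W,\sigma>0$. Let $\Gamma_T^*(N)$ be the supremum of $\Gamma_T(N)$ over all finite arm sets and Gaussian priors of width at most $W$. As $T\to\infty$ with $N=N(T)$,*

$$\Gamma_T^*(N)\longrightarrow\begin{cases}W,&\text{if }\ \dfrac{\log N}{T/\log T}\to0,\\[3mm] 0,&\text{if }\ \dfrac{\log N}{T/\log T}\to\infty.\end{cases}$$

*Proof.* See Appendix C. ∎

In particular, even $\exp(T^{0.99})$ optimally chosen representatives can be asymptotically no better than a single arm.

### C. Analysis of Distance-Based Selection

Algorithm 1 needs a good policy as input. Under two further assumptions, any sufficiently fine clustering can take its place.

**Theorem 4.** *Let $W$ and $d$ be as in Theorem 1. Assume that all prior variances are at most $\sigma^2$ and that the prior means differ by at most $W$. Partition $\mathcal A$ into clusters of diameter at most $\rho$, where $\rho>0$. Let $\mathcal S$ contain an arm of largest prior mean from each cluster. Then*

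$$V_T(\mathcal A)-V_T(\mathcal S)\le5(W\rho^2d)^{1/3}+2W/T.$$

*For Algorithm 2 with $N\ge2$, the loss is at most $CW(d/\log N)^{1/3}+2W/T$, where $C$ is an absolute constant.*

*Proof.* See Appendix D. ∎

Appendix C shows that $d_T=O(T/\log T)$ for fixed $W$ and $\sigma$. Its hard priors satisfy both assumptions for large $T$. Thus Algorithm 2 attains the threshold of Corollary 3 on this class. We do not claim that the exponent $1/3$ is optimal.

## V. Conclusion

We have bounded the cost of choosing representative power settings before learning under a known Gaussian prior. A set of $T\exp(O(d/\varepsilon^2))$ settings preserves the Bayes-optimal average PIF within $\varepsilon W$. The order of this exponent is optimal in the range of Theorem 2. With only the width and the noise level fixed, the critical value of $\log N$ has order $T/\log T$.

A guarantee for a small number of medoids must therefore use more structure than correlation and bounded width. Finding such structure in realistic propagation models remains open, as does the optimal accuracy exponent for distance-based clustering.

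## Appendix A: Proof of Theorem 1

**Step 1: The law of one block.** Fix $h$ and let $X\sim Q_h$. The $g_j$ are predictable and the block length is bounded. The Gaussian exponential martingale therefore gives, for every vector $w$,

$$\mathbb E\exp\big(\langle w,\Delta\rangle-\tfrac12w^\top Aw\big)=1. \tag{3}$$

We also have

$$\mathbb E\exp(\|\Delta\|^2/4)\le\sqrt{4/3}. \tag{4}$$

To see this, let $y_j$ be the partial sums of $\Delta$, and put $\kappa_j=3+2\sum_{i\le j}\|g_i\|^2$ within the block. A Gaussian integral gives

$$\mathbb E\big[e^{\|y_j\|^2/\kappa_j}\mid\text{past}\big]=\sqrt{\frac{\kappa_j}{\kappa_{j-1}}}\exp\Big(\frac{\|y_{j-1}\|^2}{\kappa_j}+\frac{2\langle y_{j-1},g_j\rangle^2}{\kappa_j\kappa_{j-1}}\Big)\le\sqrt{\frac{\kappa_j}{\kappa_{j-1}}}\,e^{\|y_{j-1}\|^2/\kappa_{j-1}}.$$

Thus $\kappa_j^{-1/2}e^{\|y_j\|^2/\kappa_j}$ is a supermartingale. Since $3\le\kappa_j\le4$, (4) follows.

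Now consider the joint law

$$X\sim Q_h,\qquad u\mid X\sim\mathcal N(0,I-A),\qquad \eta=\Delta+u. \tag{5}$$

By (3), $\mathbb Ee^{\langle w,\eta\rangle}=e^{\|w\|^2/2}$, so $\eta\sim\mathcal N(0,I)$. By Bayes' rule, $\ell(\eta,\cdot)$ is the conditional density of $X$ given $\eta$ with respect to $Q_h$.

**Step 2: The selection rule.** Condition on $h$ and $\eta_{b-1}$, and write $\ell(X)$ for $\ell(\eta_{b-1},X)$. Line 1 is the Poisson functional representation [9], and it satisfies

$$X_b\sim\ell\,dQ_h,\qquad \mathbb E[k_b\mid X_b]\le1+\ell(X_b). \tag{6}$$

We recall the argument. By the mapping theorem, the points $(X_{b,k},Y_{b,k}/\ell(X_{b,k}))$ form a Poisson process of intensity $\ell\,dQ_h\times dy$. Their smallest second coordinate $\Theta$ is exponential with mean one. It is independent of $X_b$, which has law $\ell\,dQ_h$.

Given $(X_b,\Theta)$, the other original points form a Poisson process of intensity at most $dQ_h\times dy$. The number $k_b-1$ counts those that arrive before time $\Theta\ell(X_b)$. Its conditional mean is at most $\Theta\ell(X_b)$, which proves (6).

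**Step 3: The loss without truncation.** In this step and the next, omit line 2 and average over the codebook.

Each arm is determined by internal randomness and observations from earlier slots, so the algorithm is a valid policy. Its real innovations are therefore independent standard Gaussian variables. By line 4, so are the $\zeta'_j$, and they are independent of the codebook and $\eta_0$. The choice of $X_b$ uses only the $\zeta'_j$ of earlier blocks. Hence $\Delta'_b\sim\mathcal N(0,A_b)$ given the codebook, $\eta_0$ and those earlier variables.

We claim that $(X_1,\dots,X_b)$ has the law of the first $b$ blocks of a simulation of $\pi$, and that $\eta_b\sim\mathcal N(0,I)$ independently of these blocks. This holds for $b=0$. If it holds for $b-1$, then (6) shows that $(X_b,\eta_{b-1})$ has the law (5) given the earlier blocks. Given $X_1,\dots,X_b$, the vector

$$\eta_b=(\eta_{b-1}-\Delta_b)+\Delta'_b$$

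is then a sum of independent centered Gaussian vectors with covariances $I-A_b$ and $A_b$. This proves the claim.

The real and simulated runs use the same arms, and hence the same vectors $q_t$. By (1), their final posterior means $m'_T$ and $m_T$ satisfy

$$m'_T-m_T=\delta(\eta_B-\eta_0).$$

The expected PIF of $\pi$ in slot $t$ is $\mathbb E[\mu^0_{a(t)}+\langle x_{a(t)},m_T\rangle]$. That of the algorithm is the same expression with $m'_T$. Since $\eta_B$ is centered and independent of the arm sequence, the loss in slot $t$ equals

$$\delta\,\mathbb E\langle x_{a(t)},\eta_0\rangle\le\delta\,\mathbb E\max_i\langle x_i,\eta_0\rangle\le\delta W. \tag{7}$$

**Step 4: The size of the indices.** Suppose that $l$ blocks remain, the simulated past is $h$, and the current state is $\eta$. Let $F_l(h,\eta)$ be the expected product of $k_b^{1/16}$ over the remaining blocks. We prove by induction that, for every $h$ and $w$,

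$$\mathbb E_{\eta\sim\mathcal N(w,I)}F_l(h,\eta)\le3^l\exp\big(\tfrac32\|w\|^2\big). \tag{8}$$

The case $l=0$ is immediate. By (6) and Jensen's inequality, the next factor has conditional mean at most $1+\ell^{1/16}$. Since $\det(I-A)\ge1-\operatorname{tr}A\ge1/2$ and $(I-A)^{-1}\succeq I$,

$$\ell(\Delta+u,X)\le\sqrt2\exp\big(\langle u,\Delta\rangle+\tfrac12\|\Delta\|^2\big).$$

The density of $\mathcal N(w,I)$ relative to $\mathcal N(0,I)$ is $e^{\langle w,\eta\rangle-\|w\|^2/2}$. The left side of (8) is therefore at most $I_0+2^{1/32}I_{1/16}$, where

$$I_c=\mathbb E\Big[\exp\Big(\langle w,\Delta\rangle+\langle w+c\Delta,u\rangle-\tfrac12\|w\|^2+\tfrac c2\|\Delta\|^2\Big)F_{l-1}\big((h,X),u+\Delta'\big)\Big].$$

Here $(X,u)$ has the law (5). Given $X$, the vector $\Delta'\sim\mathcal N(0,A)$ is independent of $u$.

Condition on $X$ and put $v=w+c\Delta$. Tilting $u$ by $e^{\langle v,u\rangle}$ produces the factor $e^{v^\top(I-A)v/2}$ and changes the law of $u+\Delta'$ to $\mathcal N((I-A)v,I)$. The induction hypothesis and $(I-A)^2\preceq I-A$ give

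$$I_c\le3^{l-1}\,\mathbb E\exp\Big(\langle w,\Delta\rangle-\tfrac12\|w\|^2+\tfrac c2\|\Delta\|^2+2v^\top(I-A)v\Big).$$

From $2|w^\top A\Delta|\le w^\top Aw+\Delta^\top A\Delta$ and $A\preceq I/2$, we obtain

$$v^\top Av\ge(1-c)\,w^\top Aw-\tfrac c2\|\Delta\|^2 .$$

With $\alpha=1+4c$, the last exponent is thus at most

$$\tfrac32\|w\|^2+\alpha\langle w,\Delta\rangle-2(1-c)\,w^\top Aw+\big(\tfrac32c+2c^2\big)\|\Delta\|^2 .$$

For $0\le c\le1/16$, we have $\alpha^2\le2(1-c)$ and $\frac32c+2c^2\le\frac18$. Apply Cauchy–Schwarz, then (3) at $2\alpha w$, and (4). This gives

$$\mathbb E\exp\big(\alpha\langle w,\Delta\rangle-\alpha^2w^\top Aw+\tfrac18\|\Delta\|^2\big)\le(4/3)^{1/4}.$$

Since $(1+2^{1/32})(4/3)^{1/4}<3$, (8) follows. Taking $w=0$ and $l=B$, Markov's inequality yields

$$\mathbb P\big(k_1\cdots k_B>e^{48B}\big)\le3^Be^{-3B}\le e^{-B}. \tag{9}$$

**Step 5: Truncation and counting.** Restore line 2. It changes the run only on the event in (9). On that event, the additional loss in any slot is at most

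$$G=\max_i\langle x_i-x_{i_0},\theta\rangle\ge0 .$$

For every $i$, we have $W\ge\mathbb EG\ge\|x_i-x_{i_0}\|/\sqrt{2\pi}$. The variance of a maximum of jointly Gaussian variables is at most their largest variance [14]. Hence $\mathbb EG^2\le(1+2\pi)W^2$.

By Cauchy–Schwarz, truncation costs at most $3We^{-B/2}$ per slot. This is at most $\delta W$, because $B\ge4/\delta^2$ and $\delta\le1/2$. Together with (7), the average loss is at most $\varepsilon W$. Some fixed codebook does at least as well.

The number of tuples with product at most $e^{48B}$ is bounded by

$$\sum_{k_1,\dots,k_B\ge1}\Big(\frac{e^{48B}}{k_1\cdots k_B}\Big)^2=e^{96B}(\pi^2/6)^B\le e^{97B}.$$

Every prefix accepted in line 2 extends by ones to such a tuple, so all arms played lie in $\mathcal S$. Since $B\le17d/\varepsilon^2$,

$$|\mathcal S|\le1+Te^{97B}\le Te^{1650d/\varepsilon^2}.$$

For the last assertion, take $\varepsilon^2=3300d/\log N$. If $\varepsilon\le1$, then $|\mathcal S|\le T\sqrt N\le N$, and we take the supremum over $\pi$. Otherwise $\Gamma_T(N)\le W$ suffices. ∎

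## Appendix B: Proof of Theorem 2

We use the standard maximal inequality [14]: if $\mathbb Ee^{\beta H_j}\le e^{\beta^2v/2}$ for all $\beta\in\mathbb R$ and $j\le k$, then

$$\mathbb E\max\{0,H_1,\dots,H_k\}\le\sqrt{2v\log(k+1)}. \tag{10}$$

**The prior.** Put

$$K=\lceil10^4\log N\rceil,\qquad \lambda=d/K,\qquad R=\sigma\sqrt{d/T}=W\sqrt{\lambda K/\tau}.$$

The hypotheses imply $\log N\ge\sqrt\tau>1$, and hence

$$K\le10001\log N,\qquad 2K\le\tau\le T,\qquad 5000K\log(K+1)\le\tau .$$

Let $\theta\in\mathbb R^K$ and $\mu^0=0$. There are $2^K$ *sign arms*, with vectors $(W/K)\mathbf s$ for $\mathbf s\in\{-1,1\}^K$. There are also $K$ *test arms*, with vectors $Re_1,\dots,Re_K$. By (10),

$$\mathbb E\max\{0,R\theta_1,\dots,R\theta_K\}\le R\sqrt{2\log(K+1)}\le W\sqrt\lambda/50. \tag{11}$$

The width is therefore at most $W\sqrt{2/\pi}+W/50\le W$. Also,

$$d_T\le T\max_i\|x_i\|^2/\sigma^2=\max\{d,\tau/K\}=d .$$

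**An unrestricted policy.** Play each test arm $n_0=\lfloor T/(2K)\rfloor\ge T/(4K)$ times. These slots have expected PIF zero. Afterwards, each coordinate of the posterior mean is a centered Gaussian variable with variance $p/(1+p)$, where $p=n_0R^2/\sigma^2\ge\lambda/4$. This variance is at least $\lambda/5$.

In the remaining slots, play the sign arm that agrees with the posterior mean. At least half of the slots remain, so

$$V_T(\mathcal A)\ge\tfrac12W\sqrt{2/\pi}\sqrt{\lambda/5}\ge W\sqrt\lambda/6. \tag{12}$$

**Any restricted policy.** Fix a set $\mathcal S$ with $|\mathcal S|\le N$, a policy on $\mathcal S$, and a slot $t$. Let $y=x_{a(t)}$ if $a(t)$ is a sign arm, and let $y=0$ otherwise. By (11),

$$\mathbb E\mu_{a(t)}\le W\sqrt\lambda/50+\mathbb E\langle m_{t-1},y\rangle .$$

The equation $\Lambda_{t-1}m_{t-1}=\sigma^{-2}\sum_{s<t}x_{a(s)}r(s)$ can be rewritten as

$$m_{t-1}=\sigma^{-2}\sum_{s<t}x_{a(s)}\big(r(s)-\langle x_{a(s)},m_{t-1}\rangle\big)=\mathbb E\Big[\sigma^{-1}\sum_{s<t}x_{a(s)}z_s\ \Big|\ \text{history and seed}\Big].$$

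Write the random vector inside this expectation as $U+U'$. Here $U$ collects the slots with test arms, and $U'$ those with sign arms. Since $y$ is determined by the history and seed,

$$\mathbb E\langle m_{t-1},y\rangle=\mathbb E\langle U,y\rangle+\mathbb E\langle U',y\rangle .$$

For a fixed sign vector $x=(W/K)\mathbf s$, the variable $\langle U,x\rangle$ is a martingale sum. Its increments are conditionally centered Gaussian, with standard deviation at most $RW/(K\sigma)$. It thus satisfies the hypothesis of (10) with $v=dW^2/K^2$. Maximizing over the sign arms in $\mathcal S$ gives

$$\mathbb E\langle U,y\rangle\le W\sqrt\lambda\,\sqrt{2\log(N+1)/K}\le W\sqrt\lambda/50 .$$

Orthogonality of martingale increments gives $\mathbb E\|U'\|^2\le\tau/K$. Since $\|y\|\le W/\sqrt K$ and $\tau\le d\log N$,

$$\mathbb E\langle U',y\rangle\le W\sqrt\tau/K\le W\sqrt\lambda/100 .$$

Adding the three terms shows that $V_T(\mathcal S)\le W\sqrt\lambda/20$. With (12),

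$$\Gamma_T(N)\ge\tfrac7{60}W\sqrt{d/K}\ge10^{-3}W\sqrt{d/\log N}.\qquad∎$$

## Appendix C: Proof of Corollary 3

**Large $N$.** Sudakov's inequality [14] states that $k+1$ vectors at pairwise distance at least $\rho$ have width at least $c\rho\sqrt{\log(k+1)}$, for an absolute constant $c>0$.

Let $\rho_k$ be the covering radius after the farthest-point traversal has chosen $k$ centers. If $\rho_k>0$, these centers and the next one are pairwise at least $\rho_k$ apart. Therefore

$$\rho_k\le\frac{W}{c\sqrt{\log(k+1)}}. \tag{13}$$

Let $E$ be the span of the $k$ centers. We have both $I-\Lambda_T^{-1}\preceq I$ and $I-\Lambda_T^{-1}\preceq\Lambda_T-I$. Use the first bound for the trace on $E$ and the second for the trace on $E^\perp$. This gives

$$d_T\le k+T\rho_k^2/\sigma^2 .$$

With $k=\lceil\sqrt T\rceil$, we obtain $d_T=O(T/\log T)$, uniformly over priors of width at most $W$. Theorem 1 now gives the second limit.

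**Small $N$.** Fix $\beta\in(0,1/2)$ and let $K=\lceil\beta^4T/\log T\rceil$. Use the zero-mean prior with sign arms $(W'/K)\mathbf s$ and test arms $Re_k$, where

$$W'=(1-\beta)W\sqrt{\pi/2},\qquad R=\frac{\beta W}{\sqrt{2\log(K+1)}} .$$

By (10), its width is at most $W$.

Play each test arm $\lfloor\beta T/K\rfloor$ times, and then play the sign arm that agrees with the posterior mean. The precision gained in each coordinate is

$$p=\lfloor\beta T/K\rfloor R^2/\sigma^2\longrightarrow W^2/(2\beta\sigma^2).$$

As in (12), $V_T(\mathcal A)\ge(1-\beta)^2W\sqrt{p/(1+p)}$.

On the other hand, (10) shows that even a controller that knows $\theta$ earns at most

$$\beta W+W'\sqrt{2\log(N+1)/K}$$

from any fixed set of $N$ arms. This tends to $\beta W$ when $\log N=o(T/\log T)$. Letting $T\to\infty$ and then $\beta\to0$ gives $\liminf\Gamma^*_T(N)\ge W$. The bound $\Gamma_T^*(N)\le W$ always holds. ∎

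## Appendix D: Proof of Theorem 4

Put $\varepsilon=(\rho^2d/W^2)^{1/3}$. The set $\mathcal S$ contains an arm of largest prior mean, so the loss is at most $W$. We may therefore assume $\varepsilon<1$. Let $n_0=\lceil\varepsilon T\rceil$.

**Step 1: An initial design.** Choose $n_0$ arms of $\mathcal S$, with repetition, to maximize the determinant of $\Lambda=\Lambda_{n_0}$. Write $L(x)=x^\top\Lambda^{-1}x/\sigma^2$. We show, by the exchange argument of optimal design (see [15]), that

$$L(x_i)\le2d/n_0\qquad\text{for all }i\in\mathcal S. \tag{14}$$

If $n_0<2d$, this follows from $\|x_i\|^2\le\sigma^2$. Otherwise, note that the values of $L$ on the design sum to $\operatorname{tr}(I-\Lambda^{-1})\le d$. Some design vector $y$ thus has $L(y)\le d/n_0\le1/2$. Replacing $y$ by $x_i$ multiplies the determinant by

$$(1+L(x_i))(1-L(y))+(x_i^\top\Lambda^{-1}y/\sigma^2)^2 .$$

This factor is at most one, which gives (14).

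Play the design, and let $\hat m$ be the resulting posterior mean. Given these data, $\theta=\hat m+\Lambda^{-1/2}\tilde\theta$ with $\tilde\theta\sim\mathcal N(0,I)$. We obtain a conditional model with vectors $\tilde x_i=\Lambda^{-1/2}x_i$.

**Step 2: Stability of the updates.** Let $(y_t)$ and $(y'_t)$ be two finite sequences of vectors of equal length. Let $(q_t)$ and $(q'_t)$ be the corresponding vectors from Section III-A. Then

$$\sum_t\|q_t-q'_t\|^2\le\frac2{\sigma^2}\sum_t\|y_t-y'_t\|^2. \tag{15}$$

This is a form of the classical perturbation bound for the QR factorization [16]. We include its proof.

Let $M$ have columns $(\sigma e_t,y_t)$, and write its Gram–Schmidt factorization as $M=OR$. The centered observations are the inner products of these columns with $(z,\theta)$. The innovations are thus the inner products of the columns of $O$ with $(z,\theta)$, and the lower block of column $t$ of $O$ is $q_t$.

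Move linearly from $(y_t)$ to $(y'_t)$, and put $H=\dot MR^{-1}$. Throughout this path, $\|R^{-1}\|\le1/\sigma$ and $H=\dot O+O\dot RR^{-1}$. The matrix $O^\top\dot O$ is skew-symmetric, and $\dot RR^{-1}$ is upper triangular. Hence $O^\top\dot O$ and $O^\top H$ agree below the diagonal. Moreover, $(I-OO^\top)\dot O=(I-OO^\top)H$. It follows that

$$\|\dot O\|_F^2\le2\|H\|_F^2\le2\|\dot M\|_F^2/\sigma^2 .$$

Integrating along the path proves (15).

**Step 3: Imitating a policy.** Fix a policy $\pi$ on $\mathcal A$. After the design, simulate its first $T-n_0$ slots in the conditional model, without showing it the design data. When it requests $a$, play the representative $\bar a$ of that cluster. Use the real innovation as the simulated innovation.

Given the design data, the innovations are independent standard Gaussian variables. The simulation therefore has the law of a genuine run of $\pi$ following the design.

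Let $m$ and $m'$ be the simulated and real posterior means of $\tilde\theta$ before a given slot. Since $\mu^0_{\bar a}\ge\mu^0_a$, the expected loss in that slot is at most

$$\mathbb E\langle x_a-x_{\bar a},\ \hat m+\Lambda^{-1/2}m\rangle+\mathbb E\langle\tilde x_{\bar a},\ m-m'\rangle .$$

The vector $\hat m+\Lambda^{-1/2}m$ has the law of a posterior mean of $\theta$ after at most $T$ observations. By (1), its expected squared norm is at most $d$. The first term is thus at most $\rho\sqrt d$.

Both runs use the same innovations, and their update vectors are predictable. By (15) and $\Lambda\succeq I$,

$$\mathbb E\|m-m'\|^2\le2T\rho^2/\sigma^2 .$$

By (14), the second term is at most $2\rho\sqrt{dT/n_0}$. Each imitated slot therefore loses at most $3\rho\sqrt{d/\varepsilon}=3\varepsilon W$.

It remains to compare the design with the last $n_0$ slots of $\pi$. In expectation, a design slot earns at least $\mu^0_{i_0}-W$, and a slot of $\pi$ earns at most $\mu^0_{i_0}+W$. The average loss is therefore at most

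$$3\varepsilon W+2Wn_0/T\le5\varepsilon W+2W/T .$$

This is the first assertion. The clusters of Algorithm 2 have diameter at most $2\rho_N$, so (13) gives the second. ∎
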